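# On the Number of Sampled Systems Needed for Domain Randomized LQR Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain randomization designs a controller from randomly drawn systems. For the linear-quadratic regulator, Nguyen-Le and Matni showed that $\tilde O(\varepsilon^{-2})$ draws suffice when the systems are nearly identical, and they proposed relaxing this restriction. We quantify what that relaxation costs in samples. Consider systems with at most $n$ states and any number of inputs, lying in a set of Frobenius diameter $d\le1$, with cost and noise matrices bounded below by the identity. Let $\tau$ be a cost level and put $h=d\tau$. Suppose that $n\ge2$, that $h$ exceeds an absolute constant, and that $\varepsilon$ is below one that is small enough. We construct convex domains on which every method that learns the distribution from independent samples needs
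$$\Omega\big(h^2\min\{n,h\}/\varepsilon^2\big)$$
systems to be $\varepsilon\tau$-optimal. When the cost is constrained by $\tau$ or clipped at $\tau$, globally minimizing one fixed sample average attains this bound up to logarithmic factors. For these two problems, the worst-case price of heterogeneity is therefore cubic, and resampling saves at most logarithmic factors in the worst-case number of systems.

## I. Introduction

Domain randomization (DR) trains one controller on many simulated systems so that it will transfer to a real one [4]. Wider randomization covers more model error, but it should also require more simulated systems. We ask how many more.

Nguyen-Le and Matni [1] analyze minibatched stochastic gradient descent (SGD) for the domain randomized linear-quadratic regulator (DR-LQR). Their guarantee uses $\tilde O(\varepsilon^{-2})$ systems in total. It requires a domain of diameter $O(J^{-6})$, where $J$ is the largest optimal cost of an individual system. They argue that fresh samples are preferable to a fixed set, and they name weaker heterogeneity conditions as their main future direction. We give a lower bound that every such extension must obey, and show that it is nearly tight for bounded or clipped costs.

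### A. Related Work: LQR Policy Gradient Methods

Fazel et al. [5] proved gradient dominance for a single system. Fujinami et al. extended it to sample averages, for static [2] and history-dependent [3] policies. Their sampling guarantees also assume small heterogeneity. Toso et al. [7] bound the generalization error of multitask LQG control through a bisimulation measure of heterogeneity.

For smooth gradient dominated objectives, the standard SGD rate is $O(1/\varepsilon)$ [6]. One might hope to obtain this rate while also widening the domain in [1]. Our lower bound rules this out once the diameter is a large constant multiple of the inverse optimal cost.

### B. Related Work: Learning from Sampled Systems

Vidyasagar [8] and Koltchinskii et al. [9] studied average-performance synthesis through uniform convergence. The a priori bounds in that approach grow with the number of controller parameters. Luo et al. [10] give PAC-Bayes bounds for randomized controllers in terms of a divergence from a prior. These works do not determine the minimax dependence on heterogeneity.

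Our rate resembles the complexity $k/\gamma^2$ of intersections of $k$ halfspaces with margin $\gamma$ [11], and the proofs borrow several ideas. The lower bound uses stabilization by rotation [13] and the fact that multiple minimizers cause slow rates [12]. A symmetric double well for two plants appears in [20]. The upper bound uses Gaussian perturbations from margin theory [14], dyadic noise from differential privacy [15], and a power-series feature map [16].

### C. Main Contributions

- **Sampling Lower Bound:** For $n\ge2$, $d\le1$, large $h$ and small $\varepsilon$, DR-LQR requires $\Omega(h^2\min\{n,h\}/\varepsilon^2)$ independent samples in the worst case, with the number of inputs unrestricted (Theorem 1). This holds even if the method knows the domain and a robustly stabilizing gain within a factor two of optimal.
- **Matching Uniform Convergence:** For $h\ge1$, the same number of samples, up to logarithms, estimates the clipped cost of all gains simultaneously (Theorem 2). The bound needs no stability margin and is independent of the number of inputs and of $\|A\|,\|B\|$. It is a statistical guarantee and does not provide an efficient optimizer.

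## II. Problem Description

Consider $x_{t+1}=Ax_t+Bu_t+w_t$ with feedback $u_t=-Kx_t$. As in [1], the noise covariance satisfies $\Sigma_w\succeq I$ and the joint state-input weight satisfies $\mathcal Q\succeq I$. Write $\theta=[A,B]$ and $C_K=[I;-K]$, so that $A-BK=\theta C_K$. The average cost is
$$J(K,\theta)=\sum_{s\ge0}\|\mathcal Q^{1/2}C_K(\theta C_K)^s\Sigma_w^{1/2}\|_F^2 ,$$
which is finite exactly when $K$ stabilizes $\theta$.

The system $\theta$ has at most $n$ states and is drawn from a distribution on a set $\Theta$ of Frobenius diameter at most $d$. For a cost level $\tau$, set
$$h=d\tau,\qquad \rho=\min\{n,h\},\qquad J^\tau=\min\{J,\tau\}.$$
We consider three problems:
$$\min_K\ \mathbb E\,J(K,\theta)\quad\text{subject to}\quad \sup_{\Theta}J(K,\theta)<\infty,\tag{P1}$$
$$\min_K\ \mathbb E\,J(K,\theta)\quad\text{subject to}\quad \sup_{\Theta}J(K,\theta)\le\tau,\tag{P2}$$
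$$\min_K\ \mathbb E\,J^\tau(K,\theta).\tag{P3}$$
Problem (P1) is the one in [1]. Problem (P2) makes its constraint quantitative, and (P3) remains meaningful when no gain stabilizes all of $\Theta$. A gain is *$\varepsilon\tau$-optimal* if it is feasible and within $\varepsilon\tau$ of the infimum.

A *sampling method* knows $\Theta,\mathcal Q,\Sigma_w$ and has unlimited computation, but it accesses the distribution only through at most $M$ independent draws. This covers both SGD and fixed sample averages.

Throughout, $c,C$ are positive absolute constants and $\|\cdot\|_*$ is the nuclear norm. We use two standard facts.

**Fano's inequality.** Let $S$ be uniform on a finite set, and let $Y$ have conditional law $P_S$. Suppose that each value of $Y$ counts as a success for at most a fraction $p$ of the values of $S$. Then, for any law $P'$,
$$\Pr(\text{success})\log(1/p)\le\max_s\mathrm{KL}(P_s\|P')+\log2 .$$

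**Hypercontractivity** [18, Ch. 5]. For $q\ge2$, a Euclidean-vector-valued polynomial of degree at most $k$ in Gaussian variables satisfies $\|\cdot\|_{L^q}\le q^{k/2}\|\cdot\|_{L^2}$.

For a fixed gain, define $\Phi_\theta(z)=\mathcal Q^{1/2}C_K(zI-\theta C_K)^{-1}\Sigma_w^{1/2}$. Let $\Gamma$ be the path that follows the real axis from $+\infty$ to $1$ and then goes once around the unit circle.

**Lemma 1 (Closed-Loop Responses).** Suppose $J(K,\theta_0)\le\tau$.

(a) We have $\|\Phi_{\theta_0}(z)\|_*\le2\tau$ for $|z|\ge1$. The nuclear-norm length of $\Phi_{\theta_0}$ along $\Gamma$ is at most $9\tau$.

(b) With $E=\Sigma_w^{-1/2}(\theta-\theta_0)\mathcal Q^{-1/2}$,
$$\Phi_\theta=\Phi_{\theta_0}(I-E\Phi_{\theta_0})^{-1},\qquad \det(I-E\Phi_{\theta_0})=\frac{\det(zI-\theta C_K)}{\det(zI-\theta_0C_K)}.$$

(c) If $\|\theta-\theta_0\|_F\le\zeta<1/(2\tau)$, then $J(K,\theta)\le(1-2\zeta\tau)^{-2}J(K,\theta_0)$.

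Part (b) is the usual robustness identity (cf. [17]). By (c), $J^\tau(K,\cdot)$ is uniformly continuous, uniformly in $K$. Lemmas 1, 5 and 6 are proved in the Appendix. Further notation is local to each section.

## III. Lower Bound Analysis of Sampling Methods for DR-LQR

An actuator of strength $d$ can move a pole by $1/\tau$ using a gain of size $1/h$. One slow mode can therefore use about $h^2$ such actuators at bounded relative cost. An idle mode costs about $1/d$, so the budget $\tau$ accommodates $\rho$ modes. We hide one sign in each of these $\rho h^2$ channels.

### A. Lower Bound Setup

Take $\mathcal Q=I$, $\Sigma_w=I$, $n\ge2$ and $d\le1$. Absolute constants $0<\lambda\le a\le1/10$ will be fixed in Lemma 4. Set
$$b=\frac d8,\quad \mu=\frac{10}{a\tau},\quad r=\min\Big\{\Big\lfloor\frac n2\Big\rfloor,\Big\lfloor\frac{\lambda^2b}{\mu}\Big\rfloor\Big\},\quad L=\Big\lfloor\frac{\lambda^2b^2}{\mu^2}\Big\rfloor,\quad N=rL .$$
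Since $b/\mu=ah/80$, for large $h$ we have $\mu\le\lambda^2b$ and $c\rho h^2\le N\le C\rho h^2$.

There are $r$ blocks of two states and $N$ pairs of inputs, with $L$ pairs assigned to each block. For a pair $j$ and $2\times2$ matrices $D,H$, define a system as follows. The matrix $A$ is block diagonal, equal to $I-\mu D$ on the block of $j$ and to $(1-b)I$ elsewhere. The only nonzero block of $B$ is $bH$, which maps pair $j$ to its own state block. We use four systems for each $j$:

- the two *probe systems*, with $D=\operatorname{diag}(b/\mu,1)$ and $H=\pm\lambda\mathbf e_2\mathbf e_1^\top$;
- the two *rotation systems*, with $D=\operatorname{diag}(a,1)$ and $H=\pm I$.

By Lemma 1(c), choose $0<\zeta\le b$ so that $\mu J^\tau(K,\cdot)$ changes by at most $\lambda^2$ over distance $\zeta$, for every $K$. Let $\Theta$ be the closed $\zeta$-neighborhood of the convex hull of the $4N$ systems. Every point of $\Theta$ is within $3b$ of $[(1-b)I,0]$. Hence $\operatorname{diam}\Theta\le d$, and $\|\theta\|_{\rm op}\le2$ on $\Theta$.

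For a gain $K$, let $X_j$ be $b/\mu$ times the block of $K$ that maps the state block of $j$ to pair $j$. Put $x_j=(X_j)_{12}$. In a system of index $j$, that state block is invariant, and the closed loop acts on it by
$$F=I-\mu(D+HX_j).\tag{1}$$

### B. The Domain Is Robustly Stabilizable

Let $K_0$ have $X_j=R:=\begin{bmatrix}0&1\\-1&0\end{bmatrix}$ for all $j$, with all other entries zero.

**Lemma 2 (Initial Gain).** We have $\sup_\Theta J(K_0,\theta)\le\tau$. On rotation systems, $\mu J(K_0,\theta)\le7$. The mean of $\mu J(K_0,\theta)$ over the two probes of any index is at most $\frac12+C\lambda^2$, with $C$ independent of $a,\lambda$.

*Proof.* Since $K_0^\top K_0\preceq\lambda^2I$, the total cost is at most $1+\lambda^2$ times the state cost. The closed loops are block diagonal. Their modes at $1-b$ contribute at most $2r/b\le2\lambda^2/\mu$ to the state cost.

In a probe, the closed loop is diagonal, and its remaining mode is $1-\mu y$ with $y=1\pm\lambda$. This mode contributes $1/(\mu y(2-\mu y))$, which gives the last claim.

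In a rotation system, $F=I-\mu S$ with $S=\operatorname{diag}(a,1)+tR$ and $t=\pm1$. For $P=\begin{bmatrix}3&-t\\-t&3\end{bmatrix}$,
$$PS+S^\top P=\begin{bmatrix}2+6a&-t(1+a)\\-t(1+a)&4\end{bmatrix}\succeq\tfrac32I,\qquad S^\top PS\preceq16I .$$
Thus $P-F^\top PF\succeq\mu I$, so $\mu\sum_s\|F^s\|_F^2\le\operatorname{tr}P=6$. This gives the bound $7$. Also, $F^\top F\preceq(1-2\mu a+4\mu^2)I\preceq(1-\mu a)I$.

It follows that every closed-loop block of every system in the convex hull has norm at most $1-\mu a/2$. In a convex combination, at most one state block receives total weight above $1/2$, and the other blocks have norm at most $1-b/2$. On the hull, therefore,
$$\mu J(K_0,\theta)\le(1+\lambda^2)(4/a+4\lambda^2)\le5/a=\mu\tau/2 .$$
The choice of $\zeta$ gives $J(K_0,\theta)<\tau$ on $\Theta$. ∎

### C. Near-Optimal Gains Break the Symmetry

**Lemma 3 (Pointwise Lower Bounds).** Let $K$ be any gain. On the probe of index $j$ and sign $\pm$, we have $\mu J\ge1/(2(1\pm\lambda x_j))$ if $1\pm\lambda x_j>0$, and $J=\infty$ otherwise. On at least one rotation system of index $j$, we have $\mu J\ge1/(2(a+|x_j|))$.

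*Proof.* For a probe, $\mathbf e_2$ is an eigenvector of (1) with eigenvalue $1-\mu(1\pm\lambda x_j)$. Summing its squared trajectory gives the first claim.

For the second, choose $H=tI$ with $t(X_j)_{11}\le0$. Then $F_{11}\ge1-\mu a$ and $|F_{12}|=\mu|x_j|$. The trajectory $\xi(s)=F^s\mathbf e_1$ therefore obeys $|\xi_1(s+1)|\ge|\xi_1(s)|-\mu(a+|x_j|)\|\xi(s)\|$. Using $u^2-v^2\le2u(u-v)$, we get
$$\xi_1(s)^2-\xi_1(s+1)^2\le2\mu(a+|x_j|)\|\xi(s)\|^2 .$$
If $J<\infty$, summing over $s$ gives $1\le2\mu(a+|x_j|)J$. ∎

Let $0<\beta\le\lambda^2/2$ and $s\in\{\pm1\}^N$. Define a density $p_s$ by drawing $j$ uniformly and then proceeding as follows.

- With probability $w=1-\lambda^2-a\lambda^2$, choose a probe of index $j$, giving sign $t$ probability $(1+\beta s_jt)/2$. Draw uniformly from the $\zeta$-ball around it.
- With probability $\lambda^2$, do the same with a rotation system of index $j$ and a fair sign.
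- With probability $a\lambda^2$, draw uniformly from $\Theta$.

Let $p_0$ be the density obtained with $\beta=0$. All these densities have support $\Theta$, and $|p_s/p_0-1|\le\beta$.

Fix one of (P1)–(P3). Let $\ell=\mu J$ for the first two problems and $\ell=\mu J^\tau$ for the third, and write $\mathcal L_s(K)=\mathbb E_{p_s}\ell$. Let $\ell_j^\pm$ be the means of $\ell$ over the two probe balls of index $j$. Let $q_j$ be the average of its means over the two rotation balls. When these are finite, put
$$m_j=\tfrac12(\ell_j^++\ell_j^-),\qquad e_j=\tfrac12(\ell_j^+-\ell_j^-).$$
Writing $\langle\cdot\rangle$ for the average over $j$, we have
$$\mathcal L_s(K)=\mathcal L_0(K)+w\beta\langle s_je_j(K)\rangle.\tag{2}$$

Lemma 2 gives $\mathcal L_0(K_0)\le\frac12+C_1\lambda^2$, with $C_1$ independent of $a,\lambda$. Call $K$ *good* if $\mathcal L_0(K)\le\frac12+(C_1+1)\lambda^2$.

**Lemma 4 (Spread Asymmetry).** Set $C_2=2(C_1+3)$, $a=1/(24C_2)$ and $\lambda=a/(20C_2)$. For every good $K$ there is $v(K)\in\mathbb R^N$ with
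$$\langle|e_j|\rangle\ge\frac{a\lambda}5,\qquad\langle|e_j-v_j|\rangle\le\frac{a\lambda}{20},\qquad\langle v_j^2\rangle\le2C_2\lambda^2 .$$

*Proof.* Put $y_j=\min\{\lambda|x_j|,\frac12\}$ and $z_j=m_j-\frac12+\lambda^2$. The bounds of Lemma 3 hold for ball averages after clipping at $\mu\tau=10/a$ and subtracting $\lambda^2$. For $0\le t<1$, the mean of $1/(2(1\pm t))$ is $1/(2(1-t^2))$. If either probe bound is clipped, their mean is at least $5/a$. Consequently
$$z_j\ge\tfrac12y_j^2,\qquad\max_\pm\ell_j^\pm\ge\tfrac12+\tfrac12y_j-\lambda^2,\qquad\min_\pm\ell_j^\pm\ge\tfrac12-y_j-\lambda^2 .$$
Since $|e_j|=\max_\pm\ell_j^\pm-m_j=m_j-\min_\pm\ell_j^\pm$, we obtain
$$\tfrac12y_j-z_j\le|e_j|\le y_j+z_j.\tag{3}$$

Next, $\mathcal L_0\ge\frac12-2\lambda^2+w\langle z_j\rangle+\lambda^2\langle q_j\rangle$. For a good gain this implies
$$\langle z_j\rangle\le C_2\lambda^2=a\lambda/20,\qquad\langle q_j\rangle\le C_2 .$$
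At least half of the indices therefore have $q_j\le2C_2$. Lemma 3 gives $q_j\ge1/(4(a+|x_j|))-\lambda^2$, so these indices have $|x_j|\ge a$. Hence $\langle y_j\rangle\ge a\lambda/2$, and (3) proves the first claim.

Finally, let $v_j$ be $e_j$ clipped to $[-y_j,y_j]$. Then $|e_j-v_j|\le z_j$ and $v_j^2\le2z_j$. ∎

### D. Sampling Lower Bound

**Theorem 1 (Sampling Lower Bound).** There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, $0<d\le1$ and $h=d\tau\ge C$, and take $\mathcal Q=I$, $\Sigma_w=I$. There is a convex compact $\Theta$ of diameter at most $d$, whose systems have at most $n$ states, at most $C\rho h^2$ inputs, and operator norm at most $2$. There is also a gain $K_0$ with $\sup_\Theta J(K_0,\theta)\le\tau$.

For every $0<\varepsilon\le c$, there is a finite family of densities with support $\Theta$ such that, for each of (P1)–(P3):

- Under every density in the family, the optimal value is at least $c\tau$, and $K_0$ is within a factor two of it.
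- Every sampling method with $M\le c\rho h^2/\varepsilon^2$ returns an $\varepsilon\tau$-optimal gain with probability at most $1/10$, for some density in the family.

*Proof.* Choose $\beta$ so that $w\beta a\lambda/20=\mu\varepsilon\tau=10\varepsilon/a$. Then $\beta$ is an absolute multiple of $\varepsilon$, and $\beta\le\lambda^2/2$ for small $\varepsilon$. The first claim follows from
$$\mathcal L_0\ge\tfrac12-2\lambda^2,\qquad\mathcal L_0(K_0)\le\tfrac12+C_1\lambda^2,\qquad|p_s/p_0-1|\le\beta .$$

Changing the sign of input pair $j$ is an isometry of the space of systems. It exchanges the two probes of index $j$, exchanges the two rotation systems of index $j$, and fixes the systems of other indices. Negating the corresponding rows of $K$ therefore preserves feasibility and $\mathcal L_0$. It negates $e_j$ and leaves every other $e_i$ unchanged.

Let $\mathcal L_s^\star$ denote the feasible infimum of $\mathcal L_s$. Take a minimizing sequence of good feasible gains for $\mathcal L_0$, and change signs so that $s_je_j\le0$ for all $j$. By (2) and Lemma 4,
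$$\mathcal L_s^\star\le\mathcal L_0^\star-w\beta a\lambda/5 .$$

Now let $K$ be $\varepsilon\tau$-optimal for $p_s$. Then $\mathcal L_s(K)\le\mathcal L_0^\star-3w\beta a\lambda/20$. In particular, $\mathcal L_0(K)\le\mathcal L_0^\star/(1-\beta)\le\mathcal L_0^\star+\lambda^2$, so $K$ is good. Since $\mathcal L_0(K)\ge\mathcal L_0^\star$, equation (2) gives $\langle s_je_j\rangle\le-3a\lambda/20$. Hence
$$\langle s_jv_j(K)\rangle\le-a\lambda/10 .$$
By Hoeffding's inequality and Lemma 4, a fixed $K$ satisfies this for at most a fraction $\exp(-a^2N/(400C_2))$ of the sign vectors.

Finally, $\mathrm{KL}(p_s\|p_0)\le\chi^2(p_s\|p_0)\le\beta^2$. For uniform $s$, Fano's inequality bounds the success probability by
$$\frac{400C_2(M\beta^2+\log2)}{a^2N}.$$
This is at most $1/10$ when $h\ge C$ and $M\le c\rho h^2/\varepsilon^2$. ∎

## IV. Upper Bound Analysis of Sample Averaging for DR-LQR

We encode each gain in a random message carrying $\tilde O(\rho h^2/\gamma^2)$ nats. From this message, its clipped cost on any sampled system can be estimated to accuracy $\gamma\tau$. Fano's inequality then bounds the number of distinguishable gains.

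### A. Sample Average Analysis Setup

Assume $h\ge1$, and let $\gamma>0$ be below a small absolute constant. Fix $\theta_0\in\Theta$ and a gain with $J(K,\theta_0)\le\tau$. For $\theta\in\Theta$, rescale Lemma 1 by setting
$$G=d\,\Phi_{\theta_0},\qquad\Delta=E/d,\qquad H=G(I-\Delta G)^{-1},$$
$$f=\|H\|_F^2,\qquad g=\det(I-\Delta G).$$
Here $\|\Delta\|_F\le1$, and we put $f=\infty$ where $g=0$. Let $\nu$ be the uniform probability measure on the unit circle, divided by $d^2\tau$. Lemma 1, Parseval's identity and the argument principle give three facts.

- **(F1)** If $J(K,\theta)\le\tau$, then $f\le4h^2$ on $\Gamma$.
- **(F2)** If $K$ stabilizes $\theta$, then $J(K,\theta)/\tau=\int f\,d\nu$. Also, $\int\|G\|_F^2\,d\nu\le1$.
- **(F3)** If $f$ is finite on the circle, then $K$ stabilizes $\theta$ exactly when $g$ has winding number zero.

Let $\eta=\gamma/(100h^2)$ and $T=2\lceil9h/\eta\rceil$. Choose nodes $z_0=\infty,\dots,z_{T/2}=1,\dots,z_T=1$ along $\Gamma$ so that $G$ has nuclear length at most $\eta$ on each piece. A subscript $k$ denotes evaluation at $z_k$.

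Suppose $f_k\le16h^2$, and let $W=(I-\Delta G_k)^{-1}\Delta=\Delta+\Delta H_k\Delta$. On a piece adjacent to $z_k$, write $G=G_k+S$. Then
$$g/g_k=\det(I-WS),\qquad H-H_k=(I+H_k\Delta)S(I-WS)^{-1}(I+\Delta H_k).$$
Since $\|WS\|_*\le5h\eta\le1/20$, on that piece we have
$$|g/g_k-1|\le1/10,\qquad\|H-H_k\|_F\le\gamma.\tag{4}$$

### B. Low-Rank Decomposition

We first separate out the large singular values of $G$.

**Lemma 5 (Response Decomposition).** We can write $G_k=\Psi_k+UD_kV^*$ with the following properties.

- $U$ and $V$ each have $r=\min\{n_x,\lfloor9h\rfloor\}\le9\rho$ orthonormal columns, where $n_x\le n$ is the state dimension.
- $\Psi_0=0$ and $\|\Psi_k\|_{\rm op}\le2$.
- Every increasing sequence $(k_i)$ satisfies $\sum_i\|\Psi_{k_i}-\Psi_{k_{i-1}}\|_F^2\le76\rho$.
- The sequence $(D_k)$ belongs to a set, independent of $K$, of log-cardinality at most $Ch^2\log(2hT)$.

Suppressing $k$, define
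$$\boldsymbol\Delta=\begin{bmatrix}\Delta&0\\0&D\end{bmatrix},\qquad\boldsymbol\Psi=\begin{bmatrix}\Psi&U\\V^*&0\end{bmatrix}.$$
A Schur complement gives $\det(I-\boldsymbol\Delta\boldsymbol\Psi)=g$. When $g\ne0$, it also gives
$$\mathbf W:=(I-\boldsymbol\Delta\boldsymbol\Psi)^{-1}\boldsymbol\Delta=\begin{bmatrix}W&WUD\\DV^*W&D+DV^*WUD\end{bmatrix}.$$
We have $WG=\Delta H$, $GW=H\Delta$ and $H=G+GWG$. After multiplication by $U$ and $V^*$, which preserves their Frobenius norms, the last three blocks become
$$\Delta H-W\Psi,\qquad H\Delta-\Psi W,\qquad H-\Psi-\Psi\Delta H-H\Delta\Psi+\Psi W\Psi .$$
Since $\|W\|_F\le1+\sqrt f$ and $\|\Psi\|_F^2\le76h$, it follows that
$$\|\mathbf W\|_F^2\le C(h+f).\tag{5}$$

Put $\mathbf a=[\Psi,U]$ and $\mathbf b=[\Psi;V^*]$, whose operator norms are at most $3$. Multiplying out shows that $H=\Psi+\mathbf a\mathbf W\mathbf b$. With $X=\mathbf a^*\mathbf a$, $Y=\mathbf b\mathbf b^*$ and $Z=\mathbf b\Psi^*\mathbf a$, this gives
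$$f=\operatorname{Re}\big[\|\Psi\|_F^2+2\operatorname{tr}(\mathbf WZ)+\operatorname{tr}(\mathbf W^*X\mathbf WY)\big].\tag{6}$$

Thus $f_k$ and $g_k$ are determined by $\Delta$, $D_k$ and the Euclidean vector
$$\Xi_k=\big(\boldsymbol\Psi_k,\ X_k,\ Y_k,\ Z_k,\ \|\Psi_k\|_F^2/h\big),$$
which does not depend on $\theta$. Lemma 5 gives
$$\|\Xi_0\|^2=4r,\qquad\|\Xi_k-\Xi_l\|\le C\|\Psi_k-\Psi_l\|_F.\tag{7}$$

### C. Concentration of Noisy Feedback Loops

In high dimension a Gaussian perturbation has large operator norm, so the small-gain theorem does not apply. We use the following lemma instead.

**Lemma 6 (Gaussian Loop Perturbation).** Let $\|W\|_F\le w$. Let $N$ have i.i.d. centered circular complex Gaussian entries of variance at most $\sigma^2$. Suppose $q\ge2$ and $x:=\sqrt q\,\sigma w\le1/30$. With probability at least $1-2e^{-q}$,
$$|\det(I-WN)-1|\le3x,\qquad\|(I-WN)^{-1}W-W\|_F\le11xw .$$

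### D. Encoding a Gain

**Proposition 1 (Cost Encoding).** Fix $\theta_0,\theta_1,\dots,\theta_M\in\Theta$. Each gain with $J(K,\theta_0)\le\tau$ has a random message, with law $P_K$, such that the following hold.

- For one law $P'$ independent of $K$, $\ \mathrm{KL}(P_K\|P')\le C\rho h^2\gamma^{-2}\log^4(2h/\gamma)$.
- One decoder, independent of $K$, estimates each $J^\tau(K,\theta_i)/\tau$ with mean squared error at most $C\gamma^2$.

*Proof.* Let $q=\log(3(T+1)/\gamma^2)$ and $\sigma=c\gamma/(qh)$. Let $\Omega=\{|z|=1:\|G(z)\|_F>1/2\}$, so that $\nu(\Omega)\le4$ by (F2). The message has four parts, generated independently.

*Part 1* is the sequence $(D_k)$.

*Part 2* describes $(\Xi_k)$. Put $\Xi_{-1}=0$, and let $\Lambda\le C\log T$ be the number of dyadic scales in $\{0,\dots,T\}$. For each dyadic interval $\mathcal I$ in this set, send $\sum_{k\in\mathcal I}(\Xi_k-\Xi_{k-1})$ plus complex Gaussian noise of variance $\sigma^2/\Lambda$ per coordinate.

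Every prefix is a disjoint union of at most $\Lambda$ such intervals. The decoder therefore obtains each $\Xi_k$ with i.i.d. noise of variance at most $\sigma^2$ per coordinate. By (7) and Lemma 5, the squared norms of the means at one scale sum to at most $C\rho$. The divergence of this part from pure noise is thus at most $C\rho\Lambda^2/\sigma^2$.

*Part 3* consists of $L=\lceil h^2/\gamma^2\rceil$ independent indices $k_1,\dots,k_L$. An index equals $k>T/2$ with probability $\nu_k/4$, where $\nu_k$ is the $\nu$-measure of the part of $\Omega$ between $z_{k-1}$ and $z_k$. With the remaining probability it equals $0$. Note that $f_0=0$.

*Part 4* handles the rest of the circle, where
$$f=\sum_{i,j\ge0}\operatorname{tr}\big[(G(\Delta G)^i)^*\,G(\Delta G)^j\big].$$
The $(i,j)$ term is a linear functional of $\Delta^{\otimes(i+j)}$. Up to a permutation of indices, its coefficient is the tensor product of the matrices standing between cyclically consecutive copies of $\Delta$. That coefficient has norm at most $\|G\|_F^{i+j+2}$.

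Define $\phi(\Delta)=(2^{-(i+j)/2}\Delta^{\otimes(i+j)})_{i,j}$, so that $\|\phi(\Delta)\|\le2$. Taking real parts and integrating gives
$$\int_{\Omega^c}f\,d\nu=\langle y_K,\phi(\Delta)\rangle,\qquad\|y_K\|\le2\int\|G\|_F^2\,d\nu\le2 .$$
Send the projection of $y_K$ onto the span of the $M$ feature vectors, plus real Gaussian noise of variance $\gamma^2$ per coordinate. This has divergence at most $2/\gamma^2$ from pure noise. It estimates the integral with mean squared error at most $4\gamma^2$.

Let $P'$ be uniform on Parts 1 and 3 and pure noise on Parts 2 and 4. Then
$$\mathrm{KL}(P_K\|P')\le Ch^2\log(2hT)+C\rho\Lambda^2/\sigma^2+L\log(T+1)+2/\gamma^2 .$$
Since $T\le Ch^3/\gamma$, this proves the first claim.

*The decoder.* For $\theta=\theta_i$, compute $\tilde g_k$, $\tilde{\mathbf W}_k$ and $\tilde f_k$ by the formulas of Section IV-B, using the noisy $\Xi_k$. Output $1$ if some $\tilde f_k$ is undefined or exceeds $6h^2$, or if
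$$\Big|\sum_{k>T/2}\operatorname{Arg}(\tilde g_k/\tilde g_{k-1})\Big|\ge\pi.\tag{8}$$
Otherwise, add $(4/L)\sum_l\tilde f_{k_l}$ to the estimate from Part 4, and clip the result to $[0,1]$.

*Accuracy at the nodes.* Let $k^\star$ be the first $k$ with $f_k>9h^2$, or $T$ if there is none. This index does not depend on the noise. By (4), $f_k\le16h^2$ for all $k\le k^\star$.

For such $k$, take $w^2=C(h+f_k)$ from (5), with $C\ge1$. If the constant in $\sigma$ is small enough, then
$$\sqrt q\,\sigma w\le1/30,\qquad q\sigma w^2\le C\gamma(1+\sqrt{f_k}).$$
Let $N$ be the noise in $\boldsymbol\Psi_k$. We have $\tilde g_k/g_k=\det(I-\mathbf W_kN)$ and $\tilde{\mathbf W}_k=(I-\mathbf W_kN)^{-1}\mathbf W_k$. On the event of Lemma 6, $\|\tilde{\mathbf W}_k\|_F\le2w$ and $\|\tilde{\mathbf W}_k-\mathbf W_k\|_F\le C\gamma(1+\sqrt{f_k})$. Therefore $\|\Psi_k+\mathbf a\tilde{\mathbf W}_k\mathbf b\|_F^2$ is within $C\gamma(1+f_k)$ of $f_k$.

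Conditionally on such an $N$, the remaining noise changes (6) by a Gaussian polynomial of degree two. Its $L^2$ norm is at most
$$C(\sigma h+\sigma w+\sigma w^2+\sigma^2w^2)\le C\sigma w^2 .$$
By hypercontractivity and Markov's inequality, its magnitude exceeds $Cq\sigma w^2$ with probability at most $e^{-q}$. A union bound now shows that, with probability at least $1-\gamma^2$,
$$|\tilde f_k-f_k|\le C\gamma(1+f_k),\qquad|\tilde g_k/g_k-1|\le1/10\qquad\text{for all }k\le k^\star.\tag{9}$$
The complement of this event contributes at most $\gamma^2$ to the mean squared error. From now on assume (9), with $C\gamma\le1/10$.

*Accuracy of the output.* If $f_{k^\star}>9h^2$, then $\tilde f_{k^\star}>6h^2$, and the output $1$ is exact by (F1).

Otherwise, (4) and (9) hold along all of $\Gamma$. If some $\tilde f_k>6h^2$, then $f_k>4h^2$, and the output is again exact. The phase errors in (8) telescope, so that sum is within $1$ of $2\pi$ times the winding number of $g$. By (F3), test (8) is triggered exactly when $K$ fails to stabilize $\theta$.

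In the remaining case, $u:=J(K,\theta)/\tau$ is finite and every $f_k\le9h^2$. There are three errors on $\Omega$.

- By (4), $\sum_k\nu_kf_k$ is within $C\gamma(1+u)$ of $\int_\Omega f\,d\nu$.
- Its unbiased estimate $(4/L)\sum_lf_{k_l}$ has variance at most $(36h^2/L)\sum_k\nu_kf_k\le C\gamma^2(1+u)$.
- By (9), replacing $f_k$ with $\tilde f_k$ adds an error of $L^2$ norm at most $C\gamma(1+u)$.

Together with Part 4, the estimate $\tilde u$ before clipping has $L^2$ error at most $C\gamma(1+u)$ in this case. After clipping, its distance from $\min\{u,1\}$ is at most $3|\tilde u-u|/(1+u)$. This is immediate for $u\le2$. For $u>2$, the distance is at most $1$, and it vanishes unless $|\tilde u-u|>u-1\ge(1+u)/3$. This proves the second claim. ∎

### E. Uniform Convergence of Sample Averages

**Theorem 2 (Uniform Convergence).** Let $\mathcal Q\succeq I$, $\Sigma_w\succeq I$ and $h=d\tau\ge1$. Consider any distribution on a set of Frobenius diameter at most $d$, whose systems have at most $n$ states and any number of inputs. With probability at least $1-\delta$ over $M$ independent draws,
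$$\sup_K\Big|\frac1M\sum_{i=1}^MJ^\tau(K,\theta_i)-\mathbb E\,J^\tau(K,\theta)\Big|\le C\tau\sqrt{\frac{\rho h^2\log^6(2hM)+\log(1/\delta)}M}.$$

*Proof.* Fix the sample and consider the vectors $(J^\tau(K,\theta_i)/\tau)_{i\le M}$ in the root-mean-square norm. Fix also $\theta_0\in\Theta$. Suppose that $S$ gains with $J(K,\theta_0)\le\tau$ give vectors separated by a large constant times $\gamma$.

By Proposition 1 and Markov's inequality, choosing the vector nearest to the decoded one identifies the gain with probability at least $3/4$. Fano's inequality gives $\log S\le C\rho h^2\gamma^{-2}\log^4(2h/\gamma)$.

Every gain either has $J(K,\theta_i)\le\tau$ for some $i$ or gives the all-ones vector. Taking each $\theta_i$ as $\theta_0$, we find that the covering numbers of the whole class satisfy, for every sample and all $0<\gamma\le1$,
$$\log\mathcal N(\gamma)\le\log(M+1)+C\rho h^2\gamma^{-2}\log^4(2h/\gamma).$$

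For a $[0,1]$-valued class, symmetrization and the truncated Dudley integral [19] bound the expected uniform deviation by
$$C\Big(\alpha+M^{-1/2}\int_\alpha^1\sqrt{\log(2\mathcal N(\gamma))}\,d\gamma\Big)$$
for any $\alpha\in(0,1]$. Taking $\alpha=M^{-1/2}$ gives $C\sqrt{\rho h^2/M}\,\log^3(2hM)$. The bounded-differences inequality supplies the term in $\delta$. ∎

**Corollary 1 (Minimax Number of Systems).** Consider (P2), when it is feasible, or (P3). Let $M^\star$ be the worst-case number of draws needed to return an $\varepsilon\tau$-optimal gain with probability $2/3$, over the instances of Theorem 2. For $n\ge2$, $d\le1$, $h\ge C$ and $\varepsilon\le c$,
$$c\,\frac{h^2\min\{n,h\}}{\varepsilon^2}\ \le\ M^\star\ \le\ C\,\frac{h^2\min\{n,h\}}{\varepsilon^2}\log^6\frac{2h}\varepsilon .$$
The upper bound is attained by minimizing one fixed sample average over the feasible set, to accuracy $\varepsilon\tau/2$.

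*Proof.* The lower bound is Theorem 1. At the stated upper bound, the deviation in Theorem 2 is at most $\varepsilon\tau/4$ with probability $2/3$. This proves the claim for (P3). It also proves it for (P2), where $J=J^\tau$ on the feasible set. ∎

## V. Conclusions and Future Work

Once the diameter times the cost exceeds a large constant, no sampling method for DR-LQR improves on $\varepsilon^{-2}$ in the worst case. With dimensions unrestricted, the number of systems must also grow as the cube of that product. For bounded or clipped costs, a fixed sample attains this rate up to logarithms. This is compatible with the benefit of resampling observed in [1], where the comparison holds memory fixed instead of the total number of draws.

Three questions remain open. For (P1) we prove only the lower bound. The hard instances have many inputs, and we do not determine the rate when the input dimension is fixed. Finally, Theorem 1 also applies to the operator-norm diameter, whereas the proof of Theorem 2 requires the Frobenius norm.

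## Appendix

### A. Closed-Loop Responses

*Proof of Lemma 1.* Put $F=\theta_0C_K$, $O=\mathcal Q^{1/2}C_K$ and $S=\Sigma_w^{1/2}$. Since $O^\top O\succeq I$ and $S\succeq I$, both $\sum_s\|OF^s\|_F^2$ and $\sum_s\|F^sS\|_F^2$ are at most $\tau$. By the Cauchy–Schwarz inequality,
$$\sum_s\|OF^sS\|_*\le\sum_s\|OF^{\lceil s/2\rceil}\|_F\,\|F^{\lfloor s/2\rfloor}S\|_F\le2\tau .$$
As $\Phi_{\theta_0}=\sum_sz^{-s-1}OF^sS$, this bounds by $2\tau$ both its nuclear norm and its length along the real ray.

On the circle, $\Phi_{\theta_0}'=-[O(zI-F)^{-1}][(zI-F)^{-1}S]$. Cauchy–Schwarz and Parseval's identity bound the length there by $2\pi\tau$. This proves (a).

Part (b) follows from
$$I-E\Phi_{\theta_0}=S^{-1}(zI-\theta C_K)(zI-F)^{-1}S .$$

In (c), $\|E\Phi_{\theta_0}(z)\|_{\rm op}\le2\zeta\tau<1$ for $|z|\ge1$. By (b), $K$ stabilizes $\theta$ and $\|\Phi_\theta\|_F\le(1-2\zeta\tau)^{-1}\|\Phi_{\theta_0}\|_F$ on the circle. Squaring and integrating proves the claim. ∎

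### B. Response Decomposition

*Proof of Lemma 5.* Let $\kappa=\rho/h\le1$. Maintain a residual, initially zero, and add $G_k-G_{k-1}$ to it at step $k$. While its largest singular value exceeds $\kappa$, subtract $\kappa uv^*$, where $u,v$ are corresponding unit singular vectors.

Each subtraction lowers the nuclear norm by $\kappa$, and the additions raise it by at most $9h$ in total. There are therefore $p\le9h/\kappa=9h^2/\rho$ subtractions.

The vectors $u$ lie in the $n_x$-dimensional range of $\mathcal Q^{1/2}C_K$, and the vectors $v$ lie in $\mathbb C^{n_x}$. If $n_x>h$, then $\rho=h$ and $p\le9h$. In all cases, each family spans at most $r$ dimensions. Choose $U,V$ with $r$ orthonormal columns whose ranges contain these spans.

Round each $U^*u$ and $V^*v$ to a fixed $1/(18h^2)$-net of the unit sphere of $\mathbb C^r$, of size at most $(37h^2)^{2r}$. Call the results $\hat u,\hat v$. Let $D_k$ be the sum of the terms $\kappa\hat u\hat v^*$ through step $k$, and set $\Psi_k=G_k-UD_kV^*$.

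The rounding errors have total nuclear norm at most $\kappa$. Hence
$$\|\Psi_k\|_{\rm op}\le2\kappa,\qquad\sum_k\|\Psi_k-\Psi_{k-1}\|_*\le19h .$$
Since $\|\cdot\|_F^2\le\|\cdot\|_{\rm op}\|\cdot\|_*$, the squared increments along any increasing sequence sum to at most $4\kappa\cdot19h=76\rho$.

Finally, $(D_k)$ is specified by at most $9h^2/\rho$ triples, each consisting of a step and two net points. As $r\le9\rho$, the logarithm of the number of possibilities is at most $Ch^2\log(2hT)$. ∎

### C. Gaussian Loop Perturbations

*Proof of Lemma 6.* We may take the variance to be exactly $\sigma^2$. By unitary invariance, we may also take $W$ to be rectangular diagonal, with singular values $w_i$. Expanding in principal minors gives
$$\pi(N):=\det(I-WN)=\sum_k\pi_k,\qquad\pi_k=(-1)^k\sum_{|S|=k}\Big(\prod_{i\in S}w_i\Big)\det N_{SS}.$$
Distinct square-free monomials in the entries of $N$ are orthogonal. Therefore
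$$\mathbb E|\pi_k|^2=k!\,\sigma^{2k}\sum_{|S|=k}\prod_{i\in S}w_i^2\le(\sigma w)^{2k},\qquad\mathbb E\|\nabla\pi_k\|_F^2=k\sigma^{-2}\,\mathbb E|\pi_k|^2,$$
where $\nabla$ is the holomorphic gradient in $N$.

Since $\nabla\pi_1=-W^\top$, hypercontractivity gives
$$\|\pi-1\|_{L^q}\le\frac x{1-x},\qquad\|\nabla\pi+W^\top\|_{L^q}\le w\sum_{k\ge2}\sqrt k\,x^{k-1}\le2xw .$$
By Markov's inequality, with probability at least $1-2e^{-q}$ we have both $|\pi-1|\le3x$ and $\|\nabla\pi+W^\top\|_F\le6xw$.

Jacobi's formula states that $(I-WN)^{-1}W=-(\nabla\pi)^\top/\pi$. On the same event, its distance from $W$ is at most $9xw/(1-3x)\le11xw$. ∎
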